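\documentclass[a4paper,11pt]{amsart}

\usepackage{times}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pf}{\mathrm{pf}}
\newcommand{\Padj}{\mathrm{Padj}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Alt}{\mathrm{Alt}}
\renewcommand{\O}{\mathrm{O}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}

\title{Symmetries of division-free algorithms for the Pfaffian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
B\"ar's version of the Faddeev-LeVerrier algorithm computes the Pfaffian without divisions, at the price of choosing a symplectic form.
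We prove, over $\C$, lower bounds for algorithms which try to be more symmetric.
Let a fixed finite or reductive group act independently on blocks of coordinates which may also be permuted.
Then the Pfaffian has a division-free equivariant computation of polynomial size if the group preserves a symplectic form, and needs exponential size otherwise.
For large $n$, a division-free circuit of size $2^{o(\sqrt n)}$ for the $n\times n$-Pfaffian is symmetric under at most $2\cdot(n/2)!$ permutations of the indices.
B\"ar's algorithm attains this number, and the exponent $\sqrt n$ is sharp.
As an application, we obtain an exponential gap between symmetric circuits with and without divisions.
\end{abstract}

\maketitle

\section{Introduction}

The classical Faddeev-LeVerrier algorithm computes a determinant from matrix products and traces.
It never divides by a matrix entry and it makes no choices: each step commutes with every change of basis.

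B\"ar \cite{Baer} adapted this algorithm to the Pfaffian of a skew-symmetric $n\times n$-matrix $A$, where $n=2m$.
His algorithm is still division free, but it does make a choice.
It works with the polynomial $\pf(tJ+A)$ for an auxiliary symplectic form $J$ and, as he remarks, this makes it less canonical than its classical model.
Other division-free algorithms, such as those in \cite{MSV,Prz}, also rely on an auxiliary form or on an ordering of the indices.

As far as running time is concerned, one can now go all the way down to the cost of matrix multiplication.
Villard \cite{Villard} computes characteristic polynomials without divisions in $\O(n^\omega)$ operations, for any feasible exponent $\omega>2$.
Over a $\Q$-algebra, a power series square root of $\det(I-tJA)=\pf(J+tA)^2$ then yields the Pfaffian.
The matrix $J$ is still there, however.
We ask whether an efficient division-free algorithm can do without it, and how much more symmetric than B\"ar's it can be.

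There is an established way to make this precise.
Dawar and Wilsenach \cite{DW1} call an arithmetic circuit symmetric if given permutations of its inputs extend to automorphisms of the circuit.
They showed that LeVerrier's method gives small circuits for the determinant which are symmetric under simultaneous permutations of rows and columns.
In \cite{DW2} they proved that independent even permutations of rows and columns force exponential size, in characteristic $0$.
A determinant is, up to sign, the Pfaffian of a bipartite matrix, so this implies an exponential bound for the Pfaffian and the alternating group $\Alt_n$.
It leaves open what happens for groups which contain no large alternating group in its natural action.
Landsberg and Ressayre \cite{LR} proved related exponential bounds for equivariant determinantal representations of the permanent, and for regular ones of the determinant.

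In Section~\ref{sec:model} we describe the symmetries of B\"ar's algorithm and the model in which we prove lower bounds.
We work over $\C$ and count only the dimension of the representation spanned by the intermediate results.
This covers symmetric circuits and makes sense for continuous groups as well.
Section~\ref{sec:blocks} contains the two obstructions on which everything else rests.

In Section~\ref{sec:dichotomy} we let a fixed finite or reductive group $H$ act independently on $k$ blocks of coordinates, and we also permute the blocks.
For these groups we find a dichotomy.
Either $H$ preserves a symplectic form, and B\"ar's algorithm is equivariant, or every division-free equivariant computation of the Pfaffian has size $2^{\Omega(k)}$.

In Section~\ref{sec:largest} we consider arbitrary permutation groups.
B\"ar's algorithm, run for $J$ and $-J$, has size $\O(n^4)$ and is symmetric under a group of order $2\cdot m!$.
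For large $n$, every larger group, and every non-conjugate group of the same order, forces size $2^{\Omega(\sqrt n)}$ on division-free circuits.
This is sharp, and we determine the trade-off between size and group order beyond this threshold, up to constant factors in the logarithm of the size.

In Section~\ref{sec:application} we show that the absence of divisions matters.
For the solvable group $\Alt_4^{n/4}$ the Pfaffian has symmetric circuits of size $\O(n^3)$ with divisions but needs size $2^{\Omega(n)}$ without them.
Thus Strassen's elimination of divisions \cite{Strassen} fails for symmetric circuits.
We are not aware of an earlier example of this kind.

\section{Symmetries of the Faddeev-LeVerrier algorithm}
\label{sec:model}

Let $n=2m$ and $V=\C^n$.
Let $\PP$ be the ring of complex polynomials in the entries of a skew-symmetric $n\times n$-matrix $A=(a_{ij})$.
We identify $u\wedge v$ with the linear function $u^\top Av$, so that $\PP$ is the symmetric algebra of $\Lambda^2V$.
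The group $\GL(V)$ acts by $(gf)(A)=f(g^\top Ag)$, and $g\,\pf=\det(g)\,\pf$.
We regard the symmetric group $S_n$ as the group of permutation matrices.
A \emph{symplectic form} is a nondegenerate skew-symmetric bilinear form.

\subsection{The recursion}
Let $J$ be block diagonal with $m$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.
The algorithm of \cite[Sec.~4]{Baer} is
\begin{equation}
N_1=-J,\qquad
N_{j+1}=JAN_j-\tfrac{1}{2j}\tr(AN_j)\,J,\qquad
\pf(A)=\tfrac{1}{2m}\tr(AN_m).
\label{eq:FL}
\end{equation}
If $g^\top Jg=J$ then $Jg^\top=g^{-1}J$, and induction on $j$ gives
\begin{equation}
N_j(g^\top Ag)=g^{-1}N_j(A)(g^{-1})^\top .
\label{eq:equiv}
\end{equation}

\subsection{Symmetric circuits}
A \emph{circuit} is a directed acyclic graph without parallel edges.
Its sources are labeled by constants or by entries $a_{ij}$, and its other vertices are sum or product gates with arbitrarily many inputs.
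Its \emph{size} is the number of vertices.
Division gates are allowed only in Section~\ref{sec:application}.

Let $G\subset S_n$ be a subgroup.
The circuit is \emph{$G$-symmetric} if for each $g\in G$ the relabeling $a_{ij}\mapsto a_{g(i)g(j)}$ extends to an automorphism of the circuit.
It \emph{computes the Pfaffian} if one of its gates does.
An odd permutation then sends this gate to one which computes $-\pf$.

\begin{ex}\label{ex:Gamma}
Put $\Gamma_n:=\{g\in S_n\mid g^\top Jg=\pm J\}$.
Its elements permute the pairs $(2i-1,2i)$ and reverse either all of them or none.
Hence $\Gamma_n\cong S_m\times S_2$ and $|\Gamma_n|=2\cdot m!$.
Written out entry by entry, \eqref{eq:FL} is a circuit of size $\O(n^4)$ which is symmetric under the permutations fixing $J$.
Adding its image under a permutation which sends $J$ to $-J$, we obtain a $\Gamma_n$-symmetric circuit of size $\O(n^4)$.
\end{ex}

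\begin{ex}\label{ex:Laplace}
Let $I$ be an even set of indices together with an orientation, i.e.\ an ordering up to even permutations.
The corresponding principal submatrix has a well-defined Pfaffian $\pf_I$.
Averaging the Laplace expansion over all rows yields, for $|I|\ge4$,
$$
\pf_I=\frac1{|I|}\sum_{i,j\in I,\ i\ne j}a_{ij}\,\pf_{I\setminus\{i,j\}},
$$
where $I\setminus\{i,j\}$ is oriented so that prefixing $i,j$ gives the orientation of $I$.
This is an $S_n$-symmetric circuit of size $\O(n^22^n)$.
\end{ex}

\subsection{Equivariant computations}

\begin{definition}
A \emph{computation} of the Pfaffian is a chain $W_0\subset\cdots\subset W_r$ of subspaces of $\PP$ with the following properties.
The space $W_0$ consists of the polynomials of degree at most $1$, each $W_{i+1}$ lies in the span of the products $ff'$ with $f,f'\in W_i$, and $\pf\in W_r$.
Its \emph{size} is $\dim W_r$.
It is \emph{$G$-equivariant} for a subgroup $G\subset\GL(V)$ if all $W_i$ are $G$-stable.
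We denote by $E(G)$ the least size of a $G$-equivariant computation.
\end{definition}

Linear operations are free in this model, and there are no divisions by nonconstant polynomials.
If $G$ preserves a symplectic form, we may assume after a change of basis that it is $J$.
Adjoining the entries of $N_2,\ldots,N_m$ and finally $\pf$, we get from \eqref{eq:FL} and \eqref{eq:equiv} that
\begin{equation}
E(G)\le n^3\quad\mbox{ if $G$ preserves a symplectic form.}
\label{eq:upper}
\end{equation}

\begin{lemma}\label{lem:circuit}
If a $G$-symmetric circuit of size $s$ computes the Pfaffian, then $E(G)\le 2s^2+n^2$.
\end{lemma}

\begin{proof}
The group $G$ permutes the polynomials computed by the gates of any given depth.
Suppose the chain constructed so far contains all gates of depth less than $d$.
We first adjoin their $j$-th powers for $j=2,\ldots,s$, one value of $j$ at a time.
The span now contains the sum gates of depth $d$, and the power sums $p_1,\ldots,p_s$ of the inputs of each product gate of depth $d$.
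Next we adjoin the elementary symmetric functions $e_j$ of these inputs, for all such gates at once and one value of $j$ at a time.
This is allowed by Newton's identities $je_j=\sum_{i=1}^j(-1)^{i-1}e_{j-i}p_i$, and it produces the product gates of depth $d$.
All spaces in the chain are $G$-stable.
Altogether we adjoin at most $s^2$ powers and $s^2$ elementary symmetric functions to $W_0$.
\end{proof}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)]
If $G_1\subset G_2$ then $E(G_1)\le E(G_2)\le[G_2:G_1]\cdot E(G_1)$.
\item[(b)]
Let $V=V'\oplus V''$ be a $G$-stable decomposition and let $J''$ be a $G$-invariant symplectic form on $V''$.
Then the substitution $A=A'\oplus J''$ commutes with $G$ and turns a computation of the Pfaffian on $V$ into one on $V'$ of no larger size.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality in (a) is clear.
For the second one, replace $W_i$ by $\sum_g gW_i$, where $g$ runs through representatives of $G_2/G_1$.
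The substitution in (b) is an equivariant ring homomorphism.
It maps $W_0$ onto the corresponding space for $V'$ and $\pf(A)$ to a nonzero multiple of $\pf(A')$.
\end{proof}

We refer to (b) as \emph{freezing} $V''$.
In particular, any even number of coordinates on which $G$ acts trivially can be frozen.

\section{The Pfaffian and block symmetries}
\label{sec:blocks}

Let $U=\C^c$ and let $H\subset\GL(U)$ be a finite or reductive algebraic group.
Let $V=U_1\oplus\cdots\oplus U_k$ consist of $k$ copies of $U$, where $n=ck$ is even.
The $i$-th factor $H_i$ of $H^k$ acts on $U_i$, and $S_k$ permutes the blocks.

\subsection{Levels}
Let $\rho_i$ be the equivariant projection of $\PP$ onto its $H_i$-invariants.
These projections commute.
Hence every $H^k$-stable subspace $W\subset\PP$ decomposes as
$$
W=\bigoplus_{S\subset\{1,\ldots,k\}}W_S,\qquad
W_S=\prod_{i\in S}(1-\rho_i)\prod_{i\notin S}\rho_i\;W .
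$$
Put $\PP_{\le t}:=\bigoplus_{|S|\le t}\PP_S$.
This is the span of the polynomials which are fixed by all but at most $t$ of the groups $H_i$.
Therefore
\begin{equation}
W_0\subset\PP_{\le2}\quad\mbox{ and }\quad\PP_{\le t}\cdot\PP_{\le t}\subset\PP_{\le2t}.
\label{eq:level}
\end{equation}
The level $t$ is a linear analogue of the size of the support of a gate in \cite{AD,DW1}.
If $H\subset\mathrm{SL}(U)$ then the Pfaffian itself has level $0$.
We will see that, nevertheless, it may be impossible to reach it through polynomials of low level.

\subsection{Sparse matchings}
A perfect matching of the $n$ indices induces a multigraph on $\{1,\ldots,k\}$, with loops allowed, by replacing each index by its block.
The following fact about random regular graphs is standard.

\begin{lemma}\label{lem:sparse}
Let $\beta=9^{-4}(3c)^{-5}$.
There is a perfect matching in whose multigraph every set of $v$ vertices with $1\le v\le\beta k$ spans fewer than $5v/4$ edges.
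\end{lemma}

\begin{proof}
Choose the matching uniformly at random.
Fix $v$ blocks and put $\ell=\lceil5v/4\rceil$.
Their $cv$ indices contain at most $(c^2v^2/2)^\ell/\ell!\le(3c^2v/2)^\ell$ sets of $\ell$ disjoint pairs.
Each of these sets belongs to the matching with probability
$$
\frac1{(n-1)(n-3)\cdots(n-2\ell+1)}\le\Big(\frac2n\Big)^\ell .
$$
Thus the probability that some $v$ vertices span $\ell$ edges is at most
$$
\binom kv\Big(\frac{3cv}k\Big)^{\ell}
\le\Big(\frac{3k}v\Big)^v\Big(\frac{3cv}k\Big)^{5v/4}
\le\big(3\,(3c)^{5/4}\beta^{1/4}\big)^v=3^{-v}.
$$
The sum over $v\ge1$ is less than $1$.
\end{proof}

\subsection{The level obstruction}
In the next statement $H$ acts trivially on the summand $\C$.

\begin{prop}\label{prop:level}
Suppose that neither $U$ nor $U\oplus\C$ carries an $H$-invariant symplectic form.
Let $k\ge2/\beta$ be even and put $\eps=\beta/30$.
If a computation of the Pfaffian is contained in $\PP_{\le t}$, then $t>\eps k$.
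\end{prop}

\begin{proof}
We first reduce to the case
\begin{equation}
U^H=0\quad\mbox{ and }\quad(\Lambda^2U)^H=0.
\label{eq:noinv}
\end{equation}
Let $X\subset U$ be a submodule of maximal dimension which has an invariant symplectic form, and let $Y$ be a complementary submodule.
Suppose $\omega\in\Lambda^2Y$ is invariant and nonzero.
The smallest subspace $Z$ with $\omega\in\Lambda^2Z$ is a submodule, and the inverse of $\omega$ is an invariant symplectic form on $Z$.
This contradicts the maximality of $X$.
Hence $(\Lambda^2Y)^H=0$ and, in particular, $\dim Y^H\le1$.

Write $Y=Y^H\oplus U'$ with a submodule $U'$.
Then $U'$ satisfies \eqref{eq:noinv}, and $U'\neq0$ by hypothesis.
Since $k$ is even, $(X\oplus Y^H)^k$ has an $H^k$-invariant symplectic form and can be frozen.
This does not increase levels, and $\beta$ only grows when $c$ decreases.
So we may assume \eqref{eq:noinv}.

Introduce commuting variables $z_{ij}$ for $1\le i\le j\le k$.
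The monomials $z^F$ in these variables correspond to the multigraphs $F$ on $\{1,\ldots,k\}$.
The even part of the exterior algebra is commutative, so there is an $H^k$-equivariant homomorphism of algebras
$$
\phi\colon\PP\to\Lambda^{\mathrm{even}}V\otimes\C[z_{ij}],\qquad
\phi(u\wedge v)=(u\wedge v)\otimes z_{ij}\quad\mbox{ for }u\in U_i,\ v\in U_j .
$$
Write $\phi(f)=\sum_F\phi_F(f)\otimes z^F$.
Call $F$ \emph{active} if $\phi_F(W_r)\ne0$.
Active multigraphs have three properties.

(1) \emph{An active $F$ has at most $t$ vertices of degree $1$ or $2$.}
Let $d_1,\ldots,d_k$ be the degrees, loops being counted twice.
Then $\phi_F$ takes values in $\Lambda^{d_1}U_1\otimes\cdots\otimes\Lambda^{d_k}U_k$.
By \eqref{eq:noinv}, this space has no nonzero $H_i$-invariant vector if $d_i\in\{1,2\}$.
If this happens for more than $t$ values of $i$, then $\phi_F$ vanishes on $\PP_{\le t}$.

(2) \emph{The multigraph $F(P)$ of any perfect matching $P$ is active.}
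Indeed, the sign of $P$ in the Pfaffian cancels the sign which arises from sorting the basis vectors $b_1,\ldots,b_n$ of $V$.
Hence
$$
\phi(\pf)=(b_1\wedge\cdots\wedge b_n)\otimes\sum_Pz^{F(P)} .
$$

(3) \emph{An active $F$ with at least two edges has an active proper subgraph with at least half as many edges.}
Let $i$ be minimal with $\phi_F(W_i)\ne0$.
Then $i\ge1$, and there are $f,f'\in W_{i-1}$ with
$$
0\ne\phi_F(ff')=\sum_{F'+F''=F}\phi_{F'}(f)\wedge\phi_{F''}(f').
$$
In a nonzero term both $F'$ and $F''$ are active.
By the minimality of $i$, neither of them equals $F$.

Now start with the multigraph from Lemma~\ref{lem:sparse}, which has $ck/2$ edges and is active by (2).
Applying (3) repeatedly, we find an active subgraph whose number $e$ of edges satisfies $\beta k/4<e\le\beta k/2$.
It has $v\le2e\le\beta k$ non-isolated vertices, so $e<5v/4$.
On the other hand, (1) gives $2e\ge3(v-t)$.
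Therefore
\begin{equation*}
t\ge v-\tfrac23e>\tfrac2{15}e>\tfrac1{30}\beta k.\qedhere
\end{equation*}
\end{proof}

The last step, which finds a subgraph of medium size with a large boundary, is modeled on the width lower bounds for resolution, see \cite{BW}.
Width parameters of graphs also govern symmetric circuits for homomorphism polynomials, see \cite{DPS}.

\subsection{The sign obstruction}
For $c=1$ and symmetric circuits, an exponential bound of the following kind is a consequence of \cite{DW2}.
We need it for equivariant computations, where it has a short proof.

\begin{prop}\label{prop:sign}
If $c$ is odd and $k\ge12$, then the group $S_k$ of block permutations satisfies $E(S_k)\ge2^{\lfloor k/6\rfloor}$.
\end{prop}

\begin{proof}
Let $\PP^{(t)}$ be the span of the polynomials which are fixed by the pointwise stabilizer of some $t$ blocks.
These spaces satisfy the analogue of \eqref{eq:level}.
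By the branching rule, $\PP^{(t)}$ is the sum of the isotypic components whose partition $\lambda$ has $\lambda_1\ge k-t$.

If $\lambda_1=k-j$ and $3j\le k$, then the irreducible representation of type $\lambda$ has dimension at least $\binom{k-j}{j}\ge2^j$.
To see this, write $1,\ldots,j$ into the first $j$ boxes of the first row.
Any choice of $j$ of the remaining numbers for the lower rows can be completed to a standard tableau.

Put $t=\lfloor k/6\rfloor$ and consider an equivariant computation of size less than $2^t$.
If $W_i\subset\PP^{(t)}$ then $W_{i+1}\subset\PP^{(2t)}$.
But $W_{i+1}$ is too small to have a constituent with $t<k-\lambda_1\le2t$, hence $W_{i+1}\subset\PP^{(t)}$.
By induction, $\pf\in\PP^{(t)}$.
This is false because, for odd $c$, the Pfaffian spans the sign representation of $S_k$.
\end{proof}

\section{The necessity of the auxiliary matrix}
\label{sec:dichotomy}

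\subsection{The dichotomy}
Denote by $H\wr S_k\subset\GL(V)$ the group generated by $H^k$ and the block permutations.

\begin{thm}\label{thm:dichotomy}
For every $c\ge1$ there are $\gamma>0$ and $k_0$ with the following property.
Let $H\subset\GL(c,\C)$ be finite or reductive, let $k\ge k_0$, and let $n=ck$ be even.
\begin{enumerate}
\item[(a)] If $H$ preserves a symplectic form on $\C^c$, then $E(H\wr S_k)\le n^3$.
\item[(b)] Otherwise $E(H\wr S_k)\ge2^{\gamma k}$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from \eqref{eq:upper}.
If $c$ is odd, (b) follows from Proposition~\ref{prop:sign}.
So let $c$ be even.
After freezing one block if necessary, we may assume that $k$ is even.
The space $U\oplus\C$ has odd dimension, hence Proposition~\ref{prop:level} applies.

Put $t=\lfloor\eps k\rfloor$.
For large $k$ we have $2\le t\le k/4$.
Consider an equivariant computation of size less than $2^t$.
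If $W_i\subset\PP_{\le t}$ then $W_{i+1}\subset\PP_{\le2t}$ by \eqref{eq:level}.
Suppose $(W_{i+1})_S\ne0$ for some $S$ with $t<|S|\le2t$.
By $S_k$-invariance the same holds for all subsets of this cardinality, so
$$
\dim W_{i+1}\ge\binom k{|S|}\ge2^{|S|}>2^t,
$$
which is impossible.
Thus $W_{i+1}\subset\PP_{\le t}$.
By induction the whole computation lies in $\PP_{\le t}$, contradicting Proposition~\ref{prop:level}.
\end{proof}

\begin{ex}\label{ex:flips}
Let $H=S_2$ interchange the coordinates of $\C^2$.
Then $S_2\wr S_m$ is the stabilizer of the perfect matching underlying $J$, and $E(S_2\wr S_m)=2^{\Omega(n)}$.
So it is not enough for an algorithm to know the pairs; it needs more information, such as their orientations.
\end{ex}

\subsection{Blocks in a fixed order}
For some groups $H$ the block permutations can be omitted.

\begin{cor}\label{cor:A4}
Let $n=4k$ and let $\Alt_4^k\subset S_n$ consist of the permutations which act as an even permutation on each of $k$ blocks of four indices.
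There is $\gamma>0$ such that $E(\Alt_4^k)\ge2^{\gamma k}$ for all large $k$.
\end{cor}

\begin{proof}
As before, we may assume that $k$ is even.
Let $H$ be the Klein four-group, the commutator subgroup of $\Alt_4$.
Then $\C^4$ is the sum of the four characters of $H$.
They are distinct and self-dual, so there is no invariant symplectic form.
By Proposition~\ref{prop:level}, any $\Alt_4^k$-equivariant computation has $(W_r)_S\ne0$ for some $S$ with $|S|>\eps k$.

Since $H$ is normal, $(W_r)_S$ is an $\Alt_4^k$-module.
An irreducible submodule is a tensor product of irreducible representations of $\Alt_4$.
The factors with index in $S$ are nontrivial on $H$ and therefore not one-dimensional.
Hence $\dim W_r\ge2^{|S|}$.
\end{proof}

\section{The largest symmetry group}
\label{sec:largest}

We now drop all assumptions on the shape of the permutation group.

\begin{thm}\label{thm:order}
There is a constant $C$ such that the following holds for all large $n=2m$.
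Let $G\subset S_n$ be any subgroup and put $\sigma=C\log_2E(G)$.
\begin{enumerate}
\item[(a)] If $\sigma\le\sqrt n$ then $|G|\le2\cdot m!$, with equality only if $G$ is conjugate to $\Gamma_n$.
\item[(b)] If $\sigma\ge\sqrt n$ then $|G|\le2\cdot m!\cdot(\sigma/\sqrt n)^\sigma$.
\end{enumerate}
\end{thm}

We use two facts about finite groups.
A primitive permutation group of degree $d$ which does not contain $\Alt_d$ has order less than $4^d$, see \cite{PS}.
Moreover, let $L$ be a subgroup of a finite product of nonabelian finite simple groups which projects onto each factor.
By Scott's lemma \cite{Scott}, the factors can be partitioned into classes such that $L$ is the direct product of one diagonal subgroup for each class.
Here a diagonal subgroup projects isomorphically onto each factor in its class and trivially onto the others.

\subsection{Proof of Theorem~\ref{thm:order}}
Put $\theta=\sqrt{m/12}$ and $\tau=\theta/2$.
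Throughout, $n$ is sufficiently large, and we refer to the indices as points.

\smallskip
\emph{Step 1: The forest of blocks.}
In each orbit of $G$ choose a maximal chain of $G$-invariant partitions.
Their parts form a forest whose roots are the orbits and whose leaves are the points.
The stabilizer of an inner node $B$ induces a primitive group $Q_B$ on the $d_B\ge2$ children of $B$.
Call $B$ \emph{large} if $d_B\ge\tau$ and $Q_B\supset\Alt_{d_B}$.
If $B$ is not large, then $|Q_B|^{1/d_B}\le\min(d_B,\tau)$ by \cite{PS}.

A large node has \emph{type 1} if its children are points and \emph{type 2} if its children are pairs.
Let $\BB$ be the set of nodes of these two types.
They are pairwise disjoint, and their union $\Sigma$ is a union of orbits.
We claim that the group induced by $G$ outside $\Sigma$ has order at most $\theta^{n-|\Sigma|}$.

Filtering this group by the kernels of its actions on the layers of the forest, we see that its order is at most
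$$
\prod_{B\cap\Sigma=\emptyset}|Q_B|=\prod_{x\notin\Sigma}w(x),\qquad w(x):=\prod_{B\ni x}|Q_B|^{1/|B|},
$$
where $B$ runs through inner nodes.
Let $d_1,d_2,\ldots$ be the numbers of children of the nodes above $x$, starting from below.
Their product is at most $n$, and the $j$-th factor of $w(x)$ is at most $d_j^{1/(d_1\cdots d_{j-1})}$.
The first node is not large, and if $d_1=2$ then neither is the second one.
Hence
$$
w(x)\le
\begin{cases}
\min(d_1,\tau)\,n^{1/d_1},&\mbox{ if }d_1\ge3,\\
2\big(\min(d_2,\tau)\,n^{1/d_2}\big)^{1/2},&\mbox{ if }d_1=2,
\end{cases}
$$
unless the orbit of $x$ has at most two points, in which case $w(x)\le2$.
Distinguishing whether or not $d\ge\log_2n$, we get $\min(d,\tau)\,n^{1/d}\le\max(2\tau,n^{1/d}\log_2n)$.
Thus $w(x)\le\theta$ in all cases, which proves the claim.

Let $M$ be the normal subgroup of $G$ which fixes all points outside $\Sigma$ and stabilizes each $B\in\BB$.
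Writing $G^\BB$ for the group induced on $\BB$, we have
\begin{equation}
|G|\le\theta^{n-|\Sigma|}\cdot|G^\BB|\cdot|M| .
\label{eq:three}
\end{equation}

\emph{Step 2: The group $M$.}
Let $\bar M$ be the group induced by $M$ on the children of all $B\in\BB$, and let $\Phi$ be the kernel of $M\to\bar M$.
The elements of $\Phi$ only reverse pairs in nodes of type 2.
Let $\Phi^B$ be the group induced by $\Phi$ on $B$.

The projection of $\bar M$ to $Q_B$ is normal, so it is trivial or contains $\Alt_{d_B}$.
In the first case we call $B$ \emph{idle}.
Scott's lemma, applied to the commutator subgroup of $\bar M$, partitions the other nodes of $\BB$ into classes.
These classes are permuted by $G$.
The nodes of one class have the same number $d$ of children and carry a diagonal subgroup $\Alt_d$, which is normal in $\bar M$.
If an element of $\bar M$ is trivial on one node of the class, then it centralizes this diagonal subgroup and is therefore trivial on all nodes of the class.
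Hence
\begin{equation}
|M|\le\prod_{\mathrm{classes}}d!\cdot\prod_{B\in\BB}|\Phi^B| .
\label{eq:M}
\end{equation}

\emph{Step 3: Classes with one node.}
Suppose that $\{B\}$ is a class.
The preimage in $M$ of its diagonal subgroup acts outside $B$ only by reversing pairs.
The squares of its elements therefore generate a subgroup $M_B$ which fixes all points outside $B$ and induces $\Alt_d$ on the children of $B$.

If $B$ has type 1, then $M_B$ is the alternating group of $B$.
We call such classes \emph{alternating} and denote by $p$ the total number of points in them.
Then $G$ contains a copy of $\Alt_4^k$ with $k\ge p/5$ which fixes the other $n-4k$ points.
Moreover, $p=0$ or $p\ge\tau$.
For a suitable constant $C$, Lemma~\ref{lem:basic} and Corollary~\ref{cor:A4} give
\begin{equation}
3p\le\sigma.
\label{eq:p}
\end{equation}

Now let $B$ have type 2 and suppose $|\Phi^B|>2$.
Then some element of $\Phi$ reverses some but not all pairs of $B$.
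Its commutator with an element of $M_B$ inducing a suitable $3$-cycle reverses exactly two pairs of $B$ and fixes all other points.
Together with $M_B$, this commutator generates a subgroup of index at most $4$ in $S_2\wr S_d$.
By Lemma~\ref{lem:basic} and Example~\ref{ex:flips}, $E(G)=2^{\Omega(d)}$.
If $d>m/48$ and $C$ is large enough, this implies $\sigma\ge2n$.
Then $(\sigma/\sqrt n)^\sigma\ge n^n$ and there is nothing to prove.
So we may assume $d\le m/48$ for all classes of this kind.

\smallskip
\emph{Step 4: Counting.}
Call a class \emph{paired} if it consists of two nodes of type 1, or of one node of type 2 with $|\Phi^B|\le2$.
The group $G$ preserves the three sets of nodes which belong to alternating classes, to paired classes, and to neither.
We estimate their contributions to \eqref{eq:three} and \eqref{eq:M} separately.

The alternating classes contribute at most the order of the stabilizer of a partition of $p$ points, hence at most $p!$.

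Suppose there are $r$ paired classes, with $2k_1,\ldots,2k_r$ points, and put $K=k_1+\cdots+k_r$.
They contribute at most $r!\,2^r\,k_1!\cdots k_r!$.
Here the factor $2$ of a class accounts either for interchanging its two nodes or for $\Phi^B$.
For $r\ge2$ we have
$$
\frac{K!}{k_1!\cdots k_r!}=\prod_{j=2}^r\binom{k_1+\cdots+k_j}{k_j}>\prod_{j=2}^r2j=2^{r-1}r! .
$$
So the contribution is at most $2\cdot K!$, and it is smaller unless $r=1$.

For each remaining node $B$ we allow a factor $n\le2^{d_B}$ in $|G^\BB|$.
A class consisting of one node of type 2 with $|\Phi^B|>2$ contributes at most $4^dd!\le(4d)^d\le\theta^{2d}$ by Step~3.
Any other remaining class has $y\ge3d$ points and contributes at most $4^yd!\le(4n^{1/3})^y\le\theta^y$.
An idle node with $y$ points contributes at most $4^y\le\theta^y$.

Put $q=n-p-2K$.
We have shown that $|G|\le p!\cdot2\,K!\cdot\theta^q$.
The geometric mean of the factors of $m!/K!$ is at least $(m!)^{1/m}\ge m/3$.
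Hence $K!\le m!\,(3/m)^{(p+q)/2}$ and
\begin{equation}
|G|\le2\cdot m!\cdot\Big(\frac{\sqrt6\,p}{\sqrt n}\Big)^p\cdot2^{-q},
\label{eq:final}
\end{equation}
where $0^0=1$.
Together with \eqref{eq:p}, this proves the inequalities in (a) and (b).

\smallskip
\emph{Step 5: Equality.}
If equality holds in (a), then $p=q=0$ and $r=1$.
So a single paired class covers all points.
Let $D\subset\Gamma_n$ be the group $\Alt_m$ which permutes the pairs without reversing them.
For $m>6$ all automorphisms of $\Alt_m$ come from $S_m$, and the normalizer of $D$ in $S_n$ is $\Gamma_n$.
It therefore suffices to find a normal subgroup of $G$ conjugate to $D$.
If the class has two nodes of type 1, the commutator subgroup of $M$ will do.

Otherwise $\Phi$ is generated by the central element $z$ which reverses all pairs, and $G/\Phi=S_m$.
The stabilizer $G_i$ of the $i$-th pair is the direct product of $\Phi$ and a point stabilizer, which is isomorphic to $S_{m-1}$.
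Its commutator subgroup $L_i\cong\Alt_{m-1}$ fixes both points of the $i$-th pair.
The stabilizer in $L_i$ of another pair is perfect and hence does not reverse that pair.
Thus $L_i$ preserves an orientation of the other $m-1$ pairs.

Choose these orientations for $L_1$ and $L_2$ so that they agree on the third pair.
They then agree on the pairs $3,\ldots,m$, because $L_1\cap L_2$ contains the commutator subgroup of $G_1\cap G_2$, which is transitive on them.
Hence $L_1$ and $L_2$ preserve a common orientation of all pairs and generate a conjugate of $D$.
This conjugate is the commutator subgroup of the preimage of $\Alt_m$ in $G$, so it is normal.
\qed

\subsection{Sharpness}
The next construction matches Theorem~\ref{thm:order} up to a constant factor in $\sigma$.

\begin{prop}\label{prop:sharp}
Let $\ell$ be even with $2\le\ell\le n-2$.
The group $S_\ell\times\Gamma_{n-\ell}\subset S_n$ has order at least $2\cdot m!\cdot(\ell/(2\sqrt n))^\ell$.
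The Pfaffian has a circuit of size $2^\ell n^{\O(1)}$ which is symmetric under this group.
\end{prop}

\begin{proof}
The order is $2\cdot\ell!\,(m-\ell/2)!\ge2\cdot m!\cdot\ell!\,m^{-\ell/2}$, and $\ell!\ge(\ell/\mathrm{e})^\ell$ gives the first claim.
Write
\begin{equation}
A=\begin{pmatrix}X&Y\\-Y^\top&Z\end{pmatrix}
\label{eq:block}
\end{equation}
with $X$ of size $\ell\times\ell$.
Following \cite{Strassen}, replace $Z$ by $Z(t)=J+t(Z-J)$, where $J$ now has size $n-\ell$.
The Pfaffian of the resulting matrix is a polynomial in $t$ of degree at most $m$, and it equals
$$
\pf(Z(t))\cdot\pf\big(X+YZ(t)^{-1}Y^\top\big).
$$
We compute this expression modulo $t^{m+1}$, coefficient by coefficient.
We use \eqref{eq:FL} for the first factor, the geometric series for $Z(t)^{-1}$, and Example~\ref{ex:Laplace} for the second factor.
The sum of the coefficients is $\pf(A)$.
Every step is symmetric under $S_\ell$ and under the permutations fixing $J$.
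Doubling the circuit as in Example~\ref{ex:Gamma} completes the construction.
\end{proof}

Taking for $\ell$ the least even integer above $2\sqrt n$, and using Theorem~\ref{thm:order} with Lemma~\ref{lem:circuit}, we obtain

\begin{cor}\label{cor:jump}
The least size of a division-free circuit for the Pfaffian which is symmetric under some subgroup of $S_n$ of order greater than $2\cdot m!$ is $2^{\Theta(\sqrt n)}$.
\qed
\end{cor}

Table~\ref{tab:groups} collects some special cases.
The exponential upper bounds in its last two rows come from Example~\ref{ex:Laplace}.

\begin{table}[h!]
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
group & order & circuit size\\
\hline\hline
$\Gamma_n$ & $2\cdot m!$ & $\O(n^4)$\\
\hline
cheapest larger group & $>2\cdot m!$ & $2^{\Theta(\sqrt n)}$\\
\hline
$S_2\wr S_m$ & $2^m\,m!$ & $2^{\Theta(n)}$\\
\hline
$\Alt_4^{n/4}$ & $12^{n/4}$ & $2^{\Theta(n)}$\\
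\hline
\end{tabular}
\vspace{2mm}
\caption{Division-free symmetric circuits for the Pfaffian}
\label{tab:groups}
\end{table}

We do not determine $E(G)$ for every group.
For instance, our arguments give no exponential bound for the abelian group $S_2^m$, which reverses the pairs without permuting them.

\section{An application to the elimination of divisions}
\label{sec:application}

By Strassen's theorem \cite{Strassen}, divisions can be removed from a circuit for a polynomial at a cost which is polynomial in the size and the degree.
The Pfaffian shows that this cannot be done in a way which preserves symmetry.
We now allow gates which invert a nonzero rational function.

\begin{thm}\label{thm:division}
Let $n=4k$ and $G=\Alt_4^k$.
The Pfaffian has a $G$-symmetric circuit of size $\O(n^3)$ with fewer than $k$ divisions.
Every division-free $G$-symmetric circuit over $\C$ for the Pfaffian has size $2^{\Omega(n)}$.
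\end{thm}

\begin{proof}
The lower bound follows from Corollary~\ref{cor:A4} and Lemma~\ref{lem:circuit}.
For the upper bound, write $A$ as in \eqref{eq:block}, where $X=(x_{ij})$ is the first $4\times4$-block.
Its Pfaffian is
$$
\pf(X)=\tfrac14\sum_{g\in\Alt_4}x_{g(1)g(2)}\,x_{g(3)g(4)} .
$$
Its inverse is $\Padj(X)/\pf(X)$, where the Pfaff-adjugate matrix of \cite{Baer} has zero diagonal and
$$
\Padj(X)_{g(1)g(2)}=-x_{g(3)g(4)}\quad\mbox{ for }g\in\Alt_4 .
$$
This specifies each off-diagonal entry exactly once.
Now
$$
\pf(A)=\pf(X)\cdot\pf(Z+Y^\top X^{-1}Y).
$$
The matrix $Z+Y^\top X^{-1}Y$ is obtained with one division and $\O(n^2)$ further gates.
An even relabeling inside any block merely permutes these gates.
We repeat the step with the second block, and so on.
No denominator vanishes identically, since all of them equal $1$ at $A=J$.
\end{proof}

The same bounds hold for the polynomial $\pf(T-T^\top)$ in $n^2$ independent variables $t_{ij}$ permuted by $G$, as one sees by substituting $A=T-T^\top$ and $T=A/2$, respectively.

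Strassen's method expands the circuit around a point at which all denominators are nonzero.
For block elimination the matrix $J$ is such a point, but it is not fixed by $G$.
Theorem~\ref{thm:division} shows that no other method can avoid this loss of symmetry at subexponential cost.

\end{document}
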